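# THE INFORMATION IN THE LOCATION OF A BIN MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** In median regression with i.i.d. noise of scale $\sigma$ and unknown law, a common first step is to form $T$ bins of $m$ consecutive observations and keep one median per bin. We ask what is gained by also recording the design point at which each median is attained. The design consists of the quantiles of a smooth positive density, the signal has Hölder smoothness $\alpha\in(1,2]$, the bins are large ($m\ge T^{2\alpha}$), and $K/T\le\sigma\le1$ for a constant $K$. The noise density is bounded away from zero and infinity near its median, where it has Hölder exponent $\beta\in[0,1]$. Neither symmetry nor moments are required. The minimax mean absolute error is shown to be of order $T^{-\alpha}+T^{-1}(\sigma T)^{-\beta}$ from the medians alone, and of order $T^{-\alpha}+T^{-1}\min\{(\sigma T)^{-\beta},T^{-1/2}\}$ from the medians and their locations. The locations are asymptotically redundant if and only if $T(\sigma T)^{-2\beta}\to0$. The gain comes from a distribution-free relation between the bias of a median and the law of its location.

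*Key words and phrases:* Asymptotic sufficiency, binning, concomitant, median regression, minimax rate, non-equispaced design.

## 1. Introduction and Set-up

Consider independent observations

$$Y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $x_1<\dots<x_n$ are known points of $[0,1]$ and the $\epsilon_i$ have a common unknown density $h$ with median zero. This density may be asymmetric and heavy-tailed. Let $n=mT$ with $m$ odd, cut the sample into $T$ bins of $m$ consecutive observations, and let $X_j$ be the median response in bin $j$. Brown, Cai, and Zhou (2008) built a wavelet estimator on such medians. Antoniadis, Gijbels, and Poggi (2009) extended it to non-equispaced designs.

Unlike an average, a median is one of the observations, so it comes with a design point. Remark 2.1 of the latter paper mentions this point as one of several places in the bin to which $X_j$ could be assigned. The choice plays no further role there. We ask whether this point carries information about $f$ that the medians do not.

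The question matters when the bins are wide. Where $f$ has a slope, asymmetric noise pushes $X_j$ off the curve by an amount that depends on the slope and on $h$. The same asymmetry makes one side of the bin more likely to supply the median. We show that the second effect determines the first, through a formula that does not involve $h$.

This leads to exact minimax rates for large bins, under the conditions of Section 3. Suppose first that $\sigma=1$ and that no continuity of $h$ is assumed. Then the medians alone cannot give an error below the order $T^{-1}$, whereas the medians with their locations give $T^{-\min(\alpha,3/2)}$. In this sense the locations are worth half a derivative. If $h$ is Lipschitz at its median, as the two papers above assume, the locations carry no information asymptotically precisely when $\sigma\sqrt T\to\infty$.

The bounds in those papers replace $f$ by a constant on each bin, at a cost of order $1/T$ for differentiable $f$, and keep the bins small to make this negligible. Bin medians are also used by Cai and Zhou (2009), with symmetric noise, and by Du, Wang, Balakrishnan, Ravikumar, and Singh (2018), under contamination. None of these procedures uses the locations. That the median of a heterogeneous sample estimates the median of the average distribution is classical (Sen (1968)). Arias-Castro and Donoho (2009) use this fact to study the bias at an edge. The location itself is a *concomitant* of an order statistic (David (1973), Bhattacharya (1974)), and Proposition 3.1(ii) is a fixed-design counterpart of the known conditional law of a concomitant. To our knowledge, its use to remove the bias and the resulting rates are new.

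Section 2 describes the estimator, Section 3 states the results, and Section 4 gives examples and limitations. Proofs are in the Appendix.

## 2. The Proposed Procedure

The design is $x_i=Q((i-1/2)/n)$ for a smooth increasing $Q$. Write $F=f\circ Q$, $t_j=(j-1/2)/T$ and $s_j=F'(t_j)$. The $l$th point of bin $j$ has signal $F(t_j+u_l/T)$, where

$$u_l=\frac{l-1/2}{m}-\frac12,\qquad l=1,\dots,m.$$

Set $U_j=u_l$ if $X_j$ is attained at that point. We call $U_j$ the *location* of $X_j$. The constants $L$ and $S$ below are specified in Section 3.

Let $\delta=1/(\sigma T)$. Put $g(z)=h(\delta z)$ for $|z|\le1/(L\delta)$, and $g(z)=1$ otherwise. Define

$$G(z)=\int_0^z g,\qquad M_r(y)=\int_{-1/2}^{1/2}G(y+ru)\,du .$$

Let $B(r)$ be the unique zero of $M_r$. Let $P_r$ be the law on $[-1/2,1/2]$ with density proportional to $g(B(r)-ru)$. Proposition 3.1 shows that $X_j$ is close to $F(t_j)+B(s_j)/T$, and that $U_j$ approximately has law $P_{s_j}$.

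For a slope $s\neq0$, the proper place for the median is therefore the relative position $u^*=B(s)/s$. This position can be read off from the law of the location:

$$P_s(U>u^*)=\tfrac12+\mathbb E_sU. \tag{2.1}$$

If all bins have the same slope, (2.1) is already a recipe: estimate $u^*$ by the empirical quantile of the $U_j$ of level $1/2-\bar U$.

For a general signal, bins with different slopes must be pooled. For this we use

$$\psi(v;r,s,o)=\int_{-1/2}^{1/2}\big[\mathbf 1\{v\le o+su\}-\mathbf 1\{v\le ru\}\big]\,du .$$

If $U\sim P_r$ with $r>0$, and $0\le s\le r$, then $\psi(-rU;r,s,o)$ has mean zero at $o=B(s)-B(r)$ (Lemma 3.1). Thus a steep bin gives information about the bias at every smaller slope. The case $s=0$ is (2.1).

**Step 1: slopes.** Let $\bar X_j$ be $X_j$ truncated to $[-L,L]$. Group the bins in blocks of four, attaching any remainder to the last block. If block $q$ starts at bin $j$, let $\hat s_q$ be $T(\bar X_{j+1}-\bar X_j)$ truncated to $[-S,S]$, and put

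$$V_q=-\hat s_qU_{j+2},\qquad V_q'=-\hat s_qU_{j+3}.$$

If $\hat s_q=0$, set $\hat B_q=0$. Sort the other blocks into classes $|\hat s_q|\in[\rho,2\rho)$, with $\rho$ an integer power of $2$. Within a class, divide $|\hat s_q|$, $V_q$ and $V'_q$ by $\rho$. Relabel the results as $(r_j,V_j,V_j')$, with $2\ge r_1\ge\dots\ge r_N\ge1$. Apply Steps 2 and 3, and multiply their output by $\rho$ to obtain the $\hat B_q$.

**Step 2: shape of the bias.** Among the $\frac12$-Lipschitz functions $b$ on $[1,2]$ with $b(1)=0$, let $\hat b$ minimize

$$\Delta(b)=\max_{k\le N}\,(Nk)^{-1/4}\sup_\omega\Big|\sum_{j\le k}\omega(r_j)\,\psi\big(V_j;r_j,r_k,b(r_k)-b(r_j)\big)\Big|.$$

The supremum is over the $1$-Lipschitz functions $\omega:[1,2]\to[-1,1]$. This is a minimum distance estimator in the sense of Wolfowitz (1957).

**Step 3: level of the bias.** Let $\hat d\in[-2,2]$ minimize $|\Psi(d)|$, where

$$\Psi(d)=\sum_{j\le N}\psi\big(V_j';r_j,0,d-\hat b(r_j)\big).$$

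The output is $\hat B_j=\hat b(r_j)-\hat d$.

**Step 4: correction.** For each bin $j$ in block $q$, set $\hat F(t_j)=\bar X_j-\hat B_q/T$. Interpolate linearly, extend linearly at both ends, and put $\hat f(x_i)=\hat F((i-1/2)/n)$.

The procedure uses none of $\alpha$, $\beta$, $\sigma$ and $h$.

## 3. Theoretical Properties

Fix $L\ge4$, $A\ge1$ and $1<\alpha\le2$. Let $\mathcal F_\alpha$ be the class of functions on $[0,1]$ with

$$|f|\le L,\qquad |f'|\le L,\qquad |f'(x)-f'(x')|\le L|x-x'|^{\alpha-1}.$$

Put $S=LA$ and $K=8L(S+1)$.

**Assumption on the noise distribution**

**(A)** For some $\beta\in[0,1]$, $h$ belongs to the class $\mathcal H_\beta$ of densities with median zero such that

$$L^{-1}\le h(y)\le L\quad\text{and}\quad|h(y)-h(0)|\le L|y|^\beta\qquad\text{for }|y|\le1/L.$$

For $\beta=0$ no continuity is required. The case $\beta=1$ is, up to constants, condition (A1) of Antoniadis, Gijbels, and Poggi (2009). Nothing is assumed about the tails.

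**Assumptions on the design and the bins**

**(B)** $x_i=Q((i-1/2)/n)$, where $Q$ is a twice continuously differentiable bijection of $[0,1]$ with $A^{-1}\le Q'\le A$ and $|Q''|\le A$.

**(C)** $m\ge T^{2\alpha}$ and $K/T\le\sigma\le1$.

The first part of (C) says that $T\le n^{1/(2\alpha+1)}$, so that the medians are no more numerous than the effective parameters of $f$ at unit noise. The second says that the signal varies by less than the noise scale within a bin.

Throughout, $C$ and $c$ denote positive constants depending only on $\alpha$, $L$ and $A$, and $T$ exceeds such a constant. The same applies to $O(\cdot)$ and $\asymp$.

**Proposition 3.1.** *Assume* (A)–(C) *and $f\in\mathcal F_\alpha$. For every bin $j$:*

(i) $\mathbb E\{\bar X_j-F(t_j)-B(s_j)/T\}^2\le CT^{-2\alpha}$ *and* $|B(s_j)|\le C\delta^\beta$;

(ii) *for $0<|r|\le S$,*

$$\sup_v\big|\mathbb P(U_j\le v)-P_r(U\le v)\big|\le C\,\frac{T^{1-\alpha}+|r-s_j|}{|r|}.$$

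Consider the minimax risk

$$\inf_{\hat f}\ \sup_{f\in\mathcal F_\alpha,\ h\in\mathcal H_\beta}\ \mathbb E\,\frac1n\sum_{i=1}^n|\hat f(x_i)-f(x_i)|.$$

Call it $R_{\rm med}$ when $\hat f$ may depend only on $(X_j)_{j\le T}$, and $R_{\rm loc}$ when it may depend on $(X_j,U_j)_{j\le T}$. The design and $\sigma$ are regarded as known.

**Theorem 3.1.** *Under* (B) *and* (C), *for every $\beta\in[0,1]$,*

$$R_{\rm med}\asymp T^{-\alpha}+T^{-1}(\sigma T)^{-\beta},$$

$$R_{\rm loc}\asymp T^{-\alpha}+T^{-1}\min\{(\sigma T)^{-\beta},\,T^{-1/2}\}.$$

*The estimator of Section 2 has risk at most $C(T^{-\alpha}+T^{-3/2})$, uniformly over $\mathcal F_\alpha\times\mathcal H_0$.*

Since $n^{-\alpha/(2\alpha+1)}$ is the classical optimal rate for the whole sample (Stone (1982)), the theorem identifies when reduction to the effective number of parameters costs nothing in rate.

**Corollary 3.1.** *Assume* (B) *and* (C), *with $\sigma=1$ and $T\asymp n^{1/(2\alpha+1)}$. The rate $n^{-\alpha/(2\alpha+1)}$ is attainable from the medians if and only if $\alpha\le1+\beta$. It is attainable from the medians and their locations if and only if $\alpha\le\max(1+\beta,3/2)$.*

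The next result compares the two sets of data for all inferential purposes. Following Le Cam (1986), call the medians *asymptotically sufficient* for the pairs if there are Markov kernels, not depending on $(f,h)$, that map the law of $(X_j)$ to within $o(1)$ of the law of $(X_j,U_j)$ in total variation, uniformly over $\mathcal F_\alpha\times\mathcal H_\beta$.

**Theorem 3.2.** *Fix $\beta\in[0,1]$ and let $T\to\infty$ under* (B) *and* (C). *The medians are asymptotically sufficient for the pairs if and only if $T(\sigma T)^{-2\beta}\to0$.*

**Remark 3.1.** The upper bounds in Theorem 3.1 do not use $Q'\ge A^{-1}$. They therefore cover the quantiles of the Beta$(1/2,1/2)$ law, for which $Q(t)=\sin^2(\pi t/2)$. The lower bounds for the second term of each rate use signals that are affine functions of $Q^{-1}$. For an equispaced design these are straight lines, so further smoothness of $f$ would not remove that term.

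The upper bound for $R_{\rm loc}$ rests on two lemmas, valid for any measurable $g:\mathbb R\to[L^{-1},L]$. For $r>0$ put

$$D(r)=G(B(r)+r/2)-G(B(r)-r/2),$$

and let $\Phi_r$ be the distribution function of $-rU$ under $P_r$. Then

$$\Phi_r(v)=\frac{G(B(r)+v)-G(B(r)-r/2)}{D(r)},\qquad|v|\le r/2. \tag{3.1}$$

The variable $rU$ under $P_{-r}$ has the same law.

**Lemma 3.1.** *The function $B$ is even and $\frac12$-Lipschitz, $B(0)=0$, and $r/2-|B(r)|\ge r/(L+1)$ for $r>0$. If $V\sim\Phi_r$, $0\le s\le r$ and $|o|\le(r-s)/2$, then*

$$\mathbb E\,\psi(V;r,s,o)=\frac{M_s(B(r)+o)}{D(r)}. \tag{3.2}$$

*This vanishes exactly when $o=B(s)-B(r)$.*

**Lemma 3.2.** *Let $2\ge r_1\ge\dots\ge r_N\ge1$ be fixed. Let $V_j,V_j'$, $j\le N$, be $2N$ independent variables, with $V_j$ and $V_j'$ taking values in $[-r_j/2,r_j/2]$. Suppose that their distribution functions are uniformly within $\varepsilon_j$ of $\Phi_{r_j}$. Then Steps 2 and 3 give*

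$$\sum_{j\le N}\mathbb E|\hat B_j-B(r_j)|\le C\sqrt N\,(1+\|\varepsilon\|),\qquad\|\varepsilon\|^2=\sum_j\varepsilon_j^2 .$$

So the whole function $B$ is recovered at the parametric rate, although $g$ is arbitrary and there may be only one pair of observations at each slope.

## 4. Examples and Limitations

**A density with a jump.** Near zero, let $h$ be constant on each side, and four times as large on the right as on the left. For $s>0$ one finds $B(s)=-s/6$, so the medians lie about $s/(6T)$ below the curve. Under $P_s$ the location falls in the left third of the bin with probability $2/3$, and $\mathbb E_sU=-1/6$. Both sides of (2.1) equal $1/3$.

**A smooth skewed density.** Let $h(y)=h(0)(1+\kappa y)$ near zero. As $\delta\to0$,

$$u^*=-\frac{\kappa\delta s}{24}+O(\delta^3),\qquad \mathbb E_sU=-\frac{\kappa\delta s}{12}+O(\delta^3).$$

To first order, the median belongs halfway between the centre of the bin and its average location.

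**Rates.** For $\alpha=2$, Theorem 3.1 gives the following.

| Noise class | $\sigma$ | $R_{\rm med}$ | $R_{\rm loc}$ |
|---|---|---|---|
| $\beta=1$ | $1$ | $T^{-2}$ | $T^{-2}$ |
| $\beta=0$ | $1$ | $T^{-1}$ | $T^{-3/2}$ |
| $\beta=1$ | $T^{-3/4}$ | $T^{-5/4}$ | $T^{-3/2}$ |
| any $\beta$ | $K/T$ | $T^{-1}$ | $T^{-3/2}$ |

**Limitations.** The results concern data that have been reduced to one observation per large bin. They do not cover small bins such as $m=n^{1/4}$, additional half-bin medians, random or clustered designs, or $\sigma<K/T$. Step 2 is a finite-dimensional minimization whose computational cost we have not studied. No simulations are reported.

## Appendix

Put

$$\eta=T^{1-\alpha},\qquad\tau=\frac1{\delta\sqrt m},\qquad\lambda=L\sqrt{\log T},\qquad\varepsilon_T=\lambda^2m^{-1/2}+T^{-2}.$$

By (C), we have $\tau\le\eta$, $\lambda\tau\to0$ and $T\varepsilon_T\to0$. By (B), we have $|F'|\le S$ and $|F'(t)-F'(t')|\le C|t-t'|^{\alpha-1}$.

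### A.1. Proof of Lemma 3.1

The function $M_r$ is increasing, with slope between $L^{-1}$ and $L$. Also $M_r=M_{-r}$ and $M_0=G$, so $B$ is even and $B(0)=0$. Since $G$ is increasing,

$$M_{r'}\big(B(r)-|r-r'|/2\big)\le M_r(B(r))=0\le M_{r'}\big(B(r)+|r-r'|/2\big).$$

This gives the Lipschitz bound.

For $r>0$ let $a_\pm=r/2\pm B(r)\ge0$. The equation $M_r(B(r))=0$ reads $\int_0^{a_+}G=\int_{-a_-}^0|G|$. As $|z|/L\le|G(z)|\le L|z|$, we get $L^{-1}\le a_+/a_-\le L$. Hence $a_\pm\ge r/(L+1)$.

Finally,

$$\mathbb E\,\psi(V;r,s,o)=\int_{-1/2}^{1/2}\{\Phi_r(o+su)-\Phi_r(ru)\}\,du,$$

and all arguments lie in $[-r/2,r/2]$. By (3.1) the integral equals $\{M_s(B(r)+o)-M_r(B(r))\}/D(r)$, which is (3.2). The value $o=B(s)-B(r)$ is admissible by the Lipschitz bound. Taking $s=0$ gives (2.1). ∎

### A.2. Proof of Proposition 3.1

We need a standard Fourier comparison of Bernoulli sums. Write $m=2\nu+1$. For $p\in[1/4,3/4]^m$, let $\pi_l(p)$ be the probability that independent Bernoulli$(p_i)$ variables, $i\ne l$, have sum $\nu$.

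**Lemma A.1.** (a) *We have $\pi_l\le Cm^{-1/2}$, $|\partial\pi_l/\partial p_i|\le C/m$ and $|\pi_l-\pi_{l'}|\le C/m$.*

(b) *Let $p,p'\in[1/4,3/4]^m$ satisfy $\sum p_i=\sum p_i'$ and $|\sum p_i^2-\sum p_i'^2|\le\Lambda\sqrt m$, with $\Lambda\ge1$. Then $|\pi_l(p)-\pi_l(p')|\le C\Lambda/m$.*

*Proof.* With $z=e^{\mathrm i\xi}-1$,

$$\pi_l(p)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm i\nu\xi}\prod_{i\ne l}(1+p_iz)\,d\xi ,$$

and $|1+p_iz|^2=1-4p_i(1-p_i)\sin^2(\xi/2)\le e^{-c\xi^2}$. The first two bounds in (a) follow on integrating $e^{-cm\xi^2}$ and $|\xi|e^{-cm\xi^2}$. The third follows from the second, because the products for $l$ and $l'$ differ in one factor.

For (b) and $|\xi|\le1$, use $\log(1+p_iz)=p_iz-p_i^2z^2/2+O(|\xi|^3)$. The logarithms of the two products differ by at most $C(|\xi|+\Lambda\sqrt m\,\xi^2+m|\xi|^3)$. The products themselves differ by at most this quantity times $e^{-cm\xi^2}$, which integrates to $O(\Lambda/m)$. The range $|\xi|>1$ contributes $O(e^{-cm})$. ∎

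Fix a bin $j$, write $s=s_j$, and set

$$\vartheta(u)=T\{F(t_j+u/T)-F(t_j)\},\qquad\vartheta_l=\vartheta(u_l),\qquad Z=T\{X_j-F(t_j)\}.$$

Then $\vartheta(0)=0$, $|\vartheta'|\le S$ and $\vartheta'=s+O(\eta)$. The variable $Z$ is the median of the $\vartheta_l+\epsilon_l/\delta$, where the errors are now indexed within the bin. Their distribution functions are

$$p_l(y)=\tfrac12+\delta G(y-\vartheta_l)\qquad\text{for }|y-\vartheta_l|\le1/(L\delta).$$

Let $y_0$ solve $\sum_lG(y_0-\vartheta_l)=0$. It lies between the extreme $\vartheta_l$. Since $m^{-1}\sum_lG(y-\vartheta_l)=M_s(y)+O(\eta)$, we have $y_0=B(s)+O(\eta)$.

*Part (i).* For $0<x\le1/(2L\delta)$, the average of the $p_l(y_0+x)$ is at least $1/2+\delta x/L$, and symmetrically at $y_0-x$. Hoeffding's inequality gives

$$\mathbb P(|Z-y_0|>x)\le2\exp\{-2x^2/(L\tau)^2\}. \tag{A.1}$$

At $x=1/(2L\delta)$ this is $O(e^{-cm})$. Since $F(t_j)+y_0/T\in[-L,L]$, it follows that

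$$\mathbb E\{\bar X_j-F(t_j)-y_0/T\}^2\le C\tau^2T^{-2}+Ce^{-cm}\le CT^{-2\alpha}.$$

This proves the first claim. By (A), $G(z)=h(0)z+O(\delta^\beta)$ for $|z|\le S$. Hence $0=M_s(B(s))=h(0)B(s)+O(\delta^\beta)$, which proves the second.

*The joint law.* Let $W=[y_0-\lambda\tau,y_0+\lambda\tau]$. By (A.1), $\mathbb P(Z\notin W)\le2T^{-2}$. On $W$ the choice of $K$ ensures that $p_l(y)\in[1/4,3/4]$. The joint density of the index of the median and $Z$ is $\delta g(y-\vartheta_l)\pi_l(p(y))$ there. Define

$$\pi(y)=\pi_1(p(y)),\qquad q(l,y)=\delta\,g(y-\vartheta_l)\,\pi(y)\,\mathbf 1_W(y). \tag{A.2}$$

We have $m\delta|W|=2\lambda\sqrt m$. Lemma A.1(a) therefore shows that the true joint law is within $C\varepsilon_T$ of $q$ in $L_1$. This remains true if $\pi$ is changed by $O(\lambda/m)$ on $W$.

*Part (ii).* Let $\Gamma(z)=\int_Wg(y-z)\pi(y)\,dy$. By Lemma A.1(a), $\pi$ is $C\delta$-Lipschitz on $W$ and bounded by $Cm^{-1/2}$. So $\pi\mathbf 1_W$ has total variation at most $C\lambda m^{-1/2}$. As $g\le L$, the function $\Gamma$ is $C\lambda m^{-1/2}$-Lipschitz. Also $\delta\Gamma\le C\lambda/m$. Replacing a Riemann sum by its integral, we obtain for $|v|\le 1/2$

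$$\mathbb P(U_j\le v)=\delta\sum_{u_l\le v}\Gamma(\vartheta_l)+O(\varepsilon_T)=\int\!\!\int_{-1/2}^vg(y-\vartheta(u))\,du\,\mu(dy)+O(\varepsilon_T),$$

where $\mu(dy)=\delta m\,\pi(y)\mathbf 1_W(y)\,dy$. The density of $\mu$ is at most $L\sum_lq(l,y)$. With (A.1), this gives $\mu(W)\le C$ and $\int|y-y_0|\,d\mu\le C\tau\le C\eta$.

Put $e=\eta+|r-s|$ and $N_r(v)=\int_{-1/2}^vg(B(r)-ru)\,du$. We have $\vartheta'=r+O(e)$ and $y_0=B(r)+O(e)$. A change of variables and the Lipschitz property of $G$ give

$$\begin{aligned}r\int_{-1/2}^vg(y-\vartheta(u))\,du&=G(y-\vartheta(-\tfrac12))-G(y-\vartheta(v))+O(e)\\&=rN_r(v)+O(e+|y-y_0|).\end{aligned}$$

Since $\varepsilon_T\le C\eta$ and $|r|\le S$, it follows that $\mathbb P(U_j\le v)=\mu(W)N_r(v)+O(e/|r|)$. Taking $v=1/2$ yields $\mu(W)N_r(1/2)=1+O(e/|r|)$. As $P_r(U\le v)=N_r(v)/N_r(1/2)$, part (ii) follows. ∎

### A.3. Proof of Lemma 3.2

Let $\Sigma_k(b,\omega)$ be the sum in the definition of $\Delta(b)$, and put

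$$\zeta=\max_k\,(Nk)^{-1/4}\sup_{b,\omega}|\Sigma_k(b,\omega)-\mathbb E\Sigma_k(b,\omega)|.$$

*Fluctuations.* We first show that $\mathbb E\zeta\le C$. Fix $k_0\le N$ and consider the centred versions of the sums

$$\sum_{j\le k}\omega(r_j)\,\psi(V_j;r_j,s,o(r_j)).$$

Here $0\le k\le k_0$, $s\in[1,2]$, and $\omega$ and $o$ range over the $1$-Lipschitz functions on $[1,2]$ bounded by $1$. For $s\ge1$, $\psi$ is bounded and Lipschitz in $(s,o)$. By Hoeffding's inequality, the increments are sub-Gaussian for the metric

$$C\sqrt{k_0}\,\big\{\|\omega-\omega'\|_\infty+\|o-o'\|_\infty+|s-s'|+(|k-k'|/k_0)^{1/2}\big\}.$$

For the metric in braces, the logarithm of the covering number at radius $x$ is at most $C/x$. Dudley's inequality bounds the expected supremum of a sub-Gaussian process by a constant times the integral of the square root of this entropy (see van der Vaart and Wellner (1996, Theorem 2.7.1 and Corollary 2.2.8) for both facts). The expected supremum is therefore at most $C\sqrt{k_0}$. Summing over dyadic ranges of $k$ gives

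$$\mathbb E\zeta\le C\sum_{2^i\le2N}2^{i/2}(N2^i)^{-1/4}\le C.$$

*Shape.* For a candidate $b$ put $e=b-B$. By (3.2), $\mathbb E\Sigma_k(b,\omega)$ differs from

$$\Sigma^\circ_k(b,\omega)=\sum_{j\le k}\frac{\omega(r_j)}{D(r_j)}\,M_{r_k}\big(B(r_k)+e(r_k)-e(r_j)\big)$$

by at most $2\sum_{j\le k}\varepsilon_j\le2(Nk)^{1/4}\|\varepsilon\|$. The function $B-B(1)$ is a candidate, and $\Sigma_k^\circ$ vanishes for it. Hence $\Delta(\hat b)\le\Xi:=\zeta+2\|\varepsilon\|$, and

$$|\Sigma_k^\circ(\hat b,\omega)|\le2\,\Xi\,(Nk)^{1/4}\qquad\text{for all }k\text{ and }\omega. \tag{A.3}$$

From now on let $e=\hat b-B$ and $e_j=e(r_j)$. The function $e$ is $1$-Lipschitz and bounded by $3/2$. Write

$$M_{r_k}(B(r_k)+x)=x\,\bar M_k(x),\qquad\bar M_k(x)=\int_0^1M'_{r_k}(B(r_k)+tx)\,dt .$$

Since $M_r'(y)=\{G(y+r/2)-G(y-r/2)\}/r$, the function $\bar M_k$ takes values in $[L^{-1},L]$ and is $L$-Lipschitz. The function $D$ is bounded and Lipschitz on $[1,2]$. So, for a small constant $c$,

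$$\omega(r)=\frac{c\,D(r)}{\bar M_k(e_k-e(r))}$$

is admissible in (A.3). With $\bar e_k=k^{-1}\sum_{j\le k}e_j$, this choice gives

$$|e_k-\bar e_k|\le C\,\Xi\,N^{1/4}k^{-3/4}.$$

Now $\bar e_k-\bar e_{k-1}=(e_k-\bar e_k)/(k-1)$ for $k\ge2$. Summing these differences gives $|\bar e_k-\bar e_N|\le C\,\Xi\,N^{1/4}k^{-3/4}$. Therefore

$$\sum_{k\le N}|e_k-\bar e_N|\le C\,\Xi\sqrt N. \tag{A.4}$$

*Level.* Condition on the $V_j$, and let $\zeta'=\sup_d|\Psi(d)-\mathbb E\Psi(d)|$. Up to a sum of bounded independent terms that do not depend on $d$, $\Psi$ is the unnormalized empirical distribution function of the independent variables $V_j'+\hat b(r_j)$. Symmetrization and Doob's inequality give $\mathbb E\zeta'\le C\sqrt N$. Define

$$\Psi^\circ(d)=\sum_{j\le N}\big\{\Phi_{r_j}(-B(r_j)+d-\bar e_N)-\Phi_{r_j}(-B(r_j))\big\}.$$

By (3.2) with $s=0$, we have $\int_{-1/2}^{1/2}\Phi_r(ru)\,du=\Phi_r(-B(r))$. Each $\Phi_{r_j}$ is $L^2$-Lipschitz. Hence

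$$\sup_d|\Psi(d)-\Psi^\circ(d)|\le\Xi':=\zeta'+2\sum_j\varepsilon_j+L^2\sum_j|e_j-\bar e_N| .$$

By Lemma 3.1, $\Phi_{r_j}$ has density at least $1/(2L^2)$ within distance $1/(L+1)$ of $-B(r_j)$. So $|\Psi^\circ(d)|\ge cN|d-\bar e_N|$ on $[-2,2]$. Since $\Psi^\circ(\bar e_N)=0$, the definition of $\hat d$ gives $cN|\hat d-\bar e_N|\le2\Xi'$.

Finally, $\hat B_j-B(r_j)=e_j-\hat d$. The lemma follows from (A.4) and $\sum_j\varepsilon_j\le\sqrt N\|\varepsilon\|$. ∎

### A.4. Proof of Theorem 3.1

**Upper bounds.** Linear interpolation of values $\hat F(t_j)$ has loss at most

$$CT^{-\alpha}+CT^{-1}\sum_j|\hat F(t_j)-F(t_j)|.$$

With $\hat F(t_j)=\bar X_j$, Proposition 3.1(i) gives the risk bound $C(T^{-\alpha}+T^{-1}\delta^\beta)$. This bounds both $R_{\rm med}$ and $R_{\rm loc}$.

Consider now the estimator of Section 2. Let $E_q=\eta+\max_j|\hat s_q-s_j|$, the maximum being over the bins of block $q$. Slopes within a block differ by $O(\eta)$ and $B$ is Lipschitz. Hence Proposition 3.1(i) gives $\mathbb EE_q^2\le C\eta^2$.

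Condition on the first two bins of every block. The $\hat s_q$ are then fixed, and the $V_q,V_q'$ are independent. Take the class with parameter $\rho$, and let $N_\rho$ be its size. By Proposition 3.1(ii) with $r=\hat s_q$, Lemma 3.2 applies to this class with $g(\rho\,\cdot)$ in place of $g$ and with $\varepsilon_q=CE_q/\rho$. The bias function of $g(\rho\,\cdot)$ is $B(\rho\,\cdot)/\rho$. Thus the conditional expectation of $\sum|\hat B_q-B(\hat s_q)|$ over the class is at most

$$C\sqrt{N_\rho}\,\Big\{\rho+\Big(\sum_{q\text{ in the class}}E_q^2\Big)^{1/2}\Big\}.$$

The values of $\rho$ sum to at most $2S$, and $\sum_\rho N_\rho\le T$. By the Cauchy–Schwarz inequality,

$$\sum_q\mathbb E|\hat B_q-B(\hat s_q)|\le C(\sqrt T+T\eta).$$

Also $|B(\hat s_q)-B(s_j)|\le E_q$ for each bin $j$ of block $q$. With Proposition 3.1(i), the risk is at most $CT^{-1}(T^{-1/2}+\eta)$, as claimed.

**Lower bounds.** We use Le Cam's two-point bound. If two parameter values have signals at distance $d$ in the loss, and their data laws are within $1/2$ in total variation, then the minimax risk is at least $d/4$. Let $h_0$ be the uniform density on $[-1/2,1/2]$, for which $g\equiv1$.

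*The term $T^{-\alpha}$.* Take noise $h_0$ and $F_\pm(t)=\pm cT^{-\alpha}\sin(2\pi Tt)$. For small $c$, both functions $F_\pm\circ Q^{-1}$ belong to $\mathcal F_\alpha$, and their distance is of order $T^{-\alpha}$. In every bin $y_0=0$, and the two vectors $p(y)$ are reversals of each other. By Lemma A.1(a), the two functions $\pi$ in (A.2) differ by $O(1/m)$. The laws of $(X_j,U_j)$ are thus within $C\varepsilon_T$, and the laws of all the pairs are within $CT\varepsilon_T=o(1)$. Hence $R_{\rm med}\ge R_{\rm loc}\ge cT^{-\alpha}$.

*The second term.* Put $a=A^{-4}$ and $f_0=aQ^{-1}\in\mathcal F_\alpha$. Then $\vartheta_l=au_l$ in every bin. The first parameter value is $(f_0,h_0)$.

Fix a smooth function $\gamma$ with values in $[0,1]$, equal to $1$ on $[-a,a]$ and to $0$ outside $[-2a,2a]$. Let $v_m=m^{-1}\sum_lu_l\sin(2\pi u_l)$, which tends to $1/(2\pi)$. For $0<\kappa\le c_0\delta^\beta$, with $c_0$ a small constant, define

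$$G_1(z)=z+\kappa\gamma(z)\cos(2\pi z/a+\phi),\qquad\phi=\arcsin\frac{\kappa}{4av_m},\qquad g_1=G_1'.$$

Then $1/2\le g_1\le2$, and the zero $z_*$ of $G_1$ satisfies $\kappa/2\le|z_*|\le\kappa$. The second parameter value is

$$f_1=f_0+z_*/T,\qquad h_1(y)=g_1(z_*+y/\delta)\,\mathbf 1\{|y+\delta z_*|\le1/2\}.$$

This $h_1$ is a density with median zero. For $|y|\le1/L$,

$$|h_1(y)-h_1(0)|\le C\kappa\min(|y|/\delta,1)\le Cc_0|y|^\beta .$$

So $(f_1,h_1)\in\mathcal F_\alpha\times\mathcal H_\beta$. The two signals are at distance at least $\kappa/(2T)$.

Under both parameter values, use the coordinate $Z=T\{X_j-at_j\}$. The functions $p_l$ are then

$$p_l^0(y)=\tfrac12+\delta(y-au_l),\qquad p_l^1(y)=\tfrac12+\delta G_1(y-au_l).$$

The points $u_l$ are equally spaced over a full period of the cosine. Therefore, for $|y|\le a/2$,

$$\sum_lp_l^1(y)=\sum_lp_l^0(y),\qquad\sum_lg_1(y-au_l)=m. \tag{A.5}$$

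In particular, both windows equal $W=[-\lambda\tau,\lambda\tau]$. At $y=0$, the choice of $\phi$ gives

$$\sum_l(p_l^1)^2-\sum_l(p_l^0)^2=m\delta^2\big(\kappa^2/2-2a\kappa v_m\sin\phi\big)=0 .$$

By (A.5), this difference equals $\delta^2\sum_l\{G_1(y-au_l)^2-(y-au_l)^2\}$ throughout $W$. Its derivative is $O(m\delta^2)$, so it is $O(\lambda\sqrt m)$ on $W$. By Lemma A.1(b), the two functions $\pi$ differ by $O(\lambda/m)$ on $W$. We may therefore use the same $\pi$ in (A.2) under both parameter values.

After normalization, the two laws in each bin are within $C\varepsilon_T$ of probability measures $\bar P_0$ and $\bar P_1$ of the following form. Under $\bar P_0$, the index $l$ is uniform and independent of $Z$. The measure $\bar P_1$ has density

$$g_1(Z-au_l)=1-\frac{2\pi\kappa}a\sin\{2\pi(Z-au_l)/a+\phi\} \tag{A.6}$$

with respect to $\bar P_0$.

By (A.5), $Z$ has the same law under $\bar P_0$ and $\bar P_1$. So the laws of $(X_j)_{j\le T}$ are within $CT\varepsilon_T=o(1)$. Taking $\kappa=c_0\delta^\beta$ gives $R_{\rm med}\ge cT^{-1}\delta^\beta$.

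By (A.6), $\chi^2(\bar P_1,\bar P_0)=2\pi^2\kappa^2/a^2$. Take $\kappa=c_0\min(\delta^\beta,T^{-1/2})$, with $c_0$ small enough. The $T$-fold products are then within $1/4$ in total variation, and the true laws of the pairs are within $1/4+o(1)$. Hence $R_{\rm loc}\ge cT^{-1}\min(\delta^\beta,T^{-1/2})$. ∎

### A.5. Proof of Theorem 3.2

Suppose that $T\delta^{2\beta}\to0$. In each bin, replace the true law by the normalized version of (A.2). This changes the joint law by $o(1)$, uniformly in $(f,h)$. On $W$, assumption (A) gives $g(y-\vartheta_l)=h(0)+O(\delta^\beta)$. So the conditional law of the index, given $Z$, has chi-squared divergence $O(\delta^{2\beta})$ from the uniform law. Over all bins the divergence is at most $\exp(CT\delta^{2\beta})-1=o(1)$. The kernel that appends independent uniform locations to the medians therefore has the required property.

Conversely, suppose that $\delta^\beta\ge c_1T^{-1/2}$ along a subsequence, with $0<c_1\le1$. Use the parameter values $(f_0,h_0)$ and $(f_1,h_1)$ of Section A.4, with $\kappa=c_0c_1T^{-1/2}$. The two laws of the medians are within $o(1)$, and so are their images under any kernel.

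By (A.6), the squared Hellinger distance between $\bar P_0$ and $\bar P_1$ is at least $c\kappa^2$. The two laws of the pairs are therefore at total variation distance at least $1-e^{-cT\kappa^2}-o(1)$, which stays bounded away from zero. No kernel can approximate both. ∎
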